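# Higher-Order Orthogonal Causal Learning with Rough Treatment Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fully non-linear model $Y=g(D,Z)+\xi$, $D=m(Z)+\nu$, with a continuous treatment, overlap, and $\nu$ independent of $Z$. The response $g$ is Hölder of order $s>1$ in the dose and arbitrary in the covariates. Black-box fits of $m$ and $g$ have uniform error $\varepsilon$ and root-mean-square error $\delta$, respectively.

If the density of $\nu$ is smooth and not flat, no estimator improves on the product $\delta\varepsilon$ of double machine learning. Suppose instead that it oscillates by $|I|^{\alpha+o(1)}$ on every short interval $I$, with $\alpha<1$, as a Brownian perturbation of a smooth density does. We then construct observable scores that are orthogonal to any order, apart from the usual smoothing bias, at a vanishing cost in variance. For $\delta\ge N^{-s/(2s+1)}$, the minimax risk at a dose is
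$$N^{-s/(2s+1)}+\min\{\delta\varepsilon^\alpha,\varepsilon^s\},$$
up to an arbitrarily small power of $\varepsilon$ in the second term.

If also $s>1+\alpha$ and $\varepsilon\le N^{-a}$ for some $a>1/(2s)$, weighted average treatment effects are estimable at the root-$N$ rate, with an unknown noise law and no outcome model. Any consistent outcome fit makes the estimator efficient.

## 1. Introduction

Causal learning from observational data relies on two fitted relations, one for the outcome and one for the treatment. Double/debiased machine learning (DML; Chernozhukov et al., 2018) combines them so that the bias is the product of their errors. When the fits are black boxes and the model has no further structure, this product is optimal for many functionals (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025).

Independent treatment noise can change this conclusion. In the partially linear model, Mackey et al. (2018) obtain second-order orthogonal scores from non-Gaussian noise, and Jin, Mackey & Syrgkanis (2025) reach arbitrarily high orders. In that model the treatment effect is a single coefficient.

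Huang et al. (2021) ask for scores of every order in the fully non-linear model. Their construction for discrete treatments meets two obstacles. The score contains a potential outcome that is not observed. It also assumes that $\nu^i=1_{\{D=d^i\}}-\pi^i(Z)$ is independent of $Z$. Under overlap this makes $\pi^i(Z)=\mathbb P(\nu^i>0\mid Z)$ constant, so there is no confounding. For a continuous treatment, independent noise is compatible with confounding, and their question remains.

We show that the answer depends on whether the noise density is *rougher than the dose-response curve*. Here is the heuristic. Let $p$ be the noise density. The density of the treatment residual, weighted by the outcome residual, has an expansion
$$q_0p+q_1p'+q_2p''+\cdots .$$
The coefficient $q_0$ is the desired correction, and the others are caused by first-stage error. All are as smooth as the dose response. If $p'/p$ is equally smooth, then $q_1p'$ can be mistaken for part of $q_0p$. A rough density satisfies no linear differential equation with smooth coefficients, so the terms can be separated. Our main technical step makes this separation quantitative.

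Section 2 describes earlier work and the model. Section 3 defines the conditions on a score, Section 4 states the results, and Section 5 gives examples. All proofs are in the Appendix.

### 1.1. Contributions

Under the assumptions of Section 2.3, we make four contributions.

1. For rough noise we construct observable scores of every order. No parametric form in the dose and no regularity in the covariates is required (Theorem 1).
2. We estimate these scores without knowing the noise law. For roughness $\alpha<1$ and $s>1+\alpha$, a first stage polynomially faster than $N^{-1/(2s)}$ and any consistent outcome fit give efficient estimation (Theorem 2).
3. We determine the minimax exponent of the first-stage error at a dose. With no outcome model and a slow first stage, it is $s$ for roughness $\alpha<1$, it is $s+1-\alpha$ for $1\le\alpha<s$, and it is $1$ for smooth, non-flat noise (Theorem 3).
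4. We show that finite, nonzero Fisher information on one interval charged by the target makes the product condition $\delta\varepsilon=O(N^{-1/2})$ necessary for root-$N$ estimation (Theorem 4). Non-Gaussianity alone therefore does not help in the fully non-linear model.

## 2. Background

### 2.1. Notational Conventions

For $x>0$, the Hölder space $C^x$ consists of bounded functions with $\lceil x\rceil-1$ bounded derivatives, the last being Hölder with exponent $x-\lceil x\rceil+1$. We fix $s>1$, set $S=\lceil s\rceil-1$, and write $\mathcal P$ for the polynomials of degree at most $S$.

The sample size is $N$, and $r_N=N^{-s/(2s+1)}$ is the oracle regression rate. We write $Q[G]=\int G\,dQ$ and $\bar\alpha=\min(\alpha,1)$. The function $\omega$ is a smooth even probability density, supported on $[-1,1]$ and positive inside.

The *risk* of an estimator is $\mathbb E\min(|\hat\theta-\theta|,1)$. Constants in $\lesssim$ may depend on the noise density and on fixed intervals, exponents and orders. They do not depend on $N$, the nuisance functions, their errors or the bandwidths.

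### 2.2. Related Works

For dose-response curves, doubly robust methods attain the oracle rate plus a product of nuisance errors (Kennedy et al., 2017; Bonvini & Kennedy, 2022). Higher-order influence functions improve on this through regularity in the covariates (Robins et al., 2008; Bonvini & Kennedy, 2022; Zhang et al., 2026). Gu et al. (2026) improve on DML through access to the learner's function class. We use neither kind of information.

The closest results are those of Mackey et al. (2018) and Jin, Mackey & Syrgkanis (2025), which concern a constant linear effect. Bonhomme et al. (2024) construct scores of any order for known likelihoods with finitely many nuisance parameters per unit. Here each covariate value carries an unknown function, and the noise law is unknown. Escanciano & Terschuur (2026) show that exact second-order corrections can have infinite variance under conditional mean restrictions. Our vanishing cost relies on the stronger assumption of independent noise.

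Several ingredients are borrowed.

- Using residual moments in place of noise moments follows Huang et al. (2021) and Jin, Mackey & Syrgkanis (2025).
- The expansion in derivatives of a density is familiar from small measurement error (Chesher, 1991). Evdokimov & Zeleneev (2024) separate the terms of such an expansion with an instrument.
- Singular densities are known to carry unusually precise location information (Ibragimov & Has'minskii, 1981).
- Our roughness condition is a variant of the uniform irregularity studied by Clausel & Nicolay (2010).
- The random partition in our lower bounds follows Robins & Ritov (1997).

### 2.3. Model Setup

We observe $N$ independent copies of $W=(Y,D,Z)$, where
$$Y=g(D,Z)+\xi,\qquad \mathbb E[\xi\mid D,Z]=0,\qquad \mathbb E[\xi^2\mid D,Z]\le1,$$
$$D=m(Z)+\nu,\qquad \nu\perp\!\!\!\perp Z.$$
The noise $\nu$ has density $p$; its centering plays no role. The targets are
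$$\theta(d)=\mathbb E\,g(d,Z),\qquad \theta_w=\int w(d)\,\theta(d)\,\mathrm dd,$$
where $|w|\le1$ and $w$ vanishes outside a compact interval $\mathcal D$. Under unconfoundedness, $\theta(d)-\theta(d')$ is an average treatment effect. A signed $w$ compares two distributions of doses.

The fits $\hat g,\hat m$ come from separate data and are treated as fixed. Let $J$ be a compact interval and $J_0$ a compact interval in its interior, at least as long as $\mathcal D$. We assume the following throughout.

**(A1) Smoothness in the dose.** For every $z$, both $g(\cdot,z)$ and $\hat g(\cdot,z)$ have $C^s$ norm at most $1$.

**(A2) Overlap.** The density $p$ is continuous and positive on $J$. Moreover $d-\hat m(z)\in J_0$ for every $z$, at the target dose for $\theta(d)$ and at every $d\in\mathcal D$ for $\theta_w$.

**(A3) Errors.** We have $\sup_z|m-\hat m|\le\varepsilon$ and $\mathbb E\sup_d|g(d,Z)-\hat g(d,Z)|^2\le\delta^2$, with $\delta\le1$.

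Using no outcome model corresponds to $\hat g=0$ and $\delta=1$.

We say that $p$ has **roughness $\alpha>0$** if

- **(R1)** $p\in C^{\alpha'}(J)$ for every $\alpha'<\alpha$; and
- **(R2)** for every $\beta>\alpha$ and every integer $M\ge0$ there is $c>0$ such that, for all intervals $I\subset J$,
$$\inf_{\deg P\le M}\ \sup_I|p-P|\ge c|I|^\beta .$$

For $\alpha<1$ this just says that the oscillation of $p$ on $I$ is $|I|^{\alpha+o(1)}$, uniformly in the position of $I$ (Proposition 5).

## 3. Moment Condition and Higher-Order Orthogonal Condition

Write $t(z)=m(z)-\hat m(z)$, and let
$$U=D-\hat m(Z)=\nu+t(Z)$$
be the treatment residual. Given weight functions $A_u$, $u\in J_0$, consider the observable score
$$\psi(W,\vartheta)=\vartheta-\hat g(d,Z)-\{Y-\hat g(D,Z)\}\,A_{d-\hat m(Z)}(U).\tag{1}$$

**Definition 1 (Moment Condition).** The weight $A_u$ satisfies the moment condition under a law $Q$ if $Q[A_uP]=P(u)$ for all $P\in\mathcal P$.

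**Definition 2 (Higher-Order Orthogonal Condition).** The weight is $k$th-order orthogonal under $Q$ if, in addition,
$$Q[(A_uP)^{(j)}]=0\qquad\text{for all }P\in\mathcal P,\quad 1\le j<k.$$

To interpret these conditions, fix $z$ and let $Q$ be the law of $\nu$. If the outcome error is a polynomial $P$ in the residual, the conditional bias is $\mathbb E(A_uP)(\nu+t)-P(u)$. The conditions say that all its derivatives in $(P,t)$ of total order at most $k$ vanish at the origin.

Our weights have support of width $O(b)$. On that window a general outcome error is within $O(b^s)$ of $\mathcal P$, which gives the usual smoothing bias.

## 4. Theoretical Results

Fix a law $Q$, an order $k$ and bandwidths $\ell\le b$. The weight is built in three steps.

**Step 1: a first-order weight.** Let
$$a_u(y)=b^{-1}\omega(x)P_u(x),\qquad x=(y-u)/b,$$
where $P_u\in\mathcal P$ is determined by $Q[a_uP]=P(u)$ for all $P\in\mathcal P$.

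**Step 2: its sensitivities.** For $1\le j<k$, let $K_{u,j}\in\mathcal P$ be determined by
$$\int_{u-b}^{u+b}K_{u,j}(v)P(v)\,dv=Q[(a_uP)^{(j)}]\qquad(P\in\mathcal P).$$

**Step 3: fine-scale corrections.** Let $\varphi_{v,j}$ minimize $\|\varphi^{(k+1)}\|_2$ over the Sobolev space $H_0^{k+1}(v-\ell,v+\ell)$, subject to
$$Q[(\varphi P)^{(i)}]=1_{\{i=j\}}P(v)\qquad(P\in\mathcal P,\ 0\le i<k).$$
Set
$$A_u=a_u-\sum_{j=1}^{k-1}\int_{u-b}^{u+b}K_{u,j}(v)\,\varphi_{v,j}\,dv.\tag{2}$$

Each step is a finite linear system. Roughness keeps the system in Step 3 sufficiently well conditioned.

**Theorem 1.** Let $p$ have roughness $\alpha$. Fix $k\ge2$, $\gamma\in(0,1)$ and $\eta_0\in(0,\bar\alpha)$. Let $Q$ be the law of $U$, and suppose
$$\ell=b^{1+\gamma},\qquad \varepsilon\le b^{1+2\gamma}.$$
Put $\Gamma=b^{\bar\alpha-1-2\eta_0}\ell^{1-\alpha}$. For all small $b$ and all $u\in J_0$, the weight (2) exists, is supported in $[u-2b,u+2b]$, and is $k$th-order orthogonal. For $0\le i\le k$,
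$$\|a_u^{(i)}\|_\infty\lesssim b^{-1-i},\qquad \|(A_u-a_u)^{(i)}\|_\infty\lesssim\Gamma\, b^{-1}\ell^{-i}.\tag{3}$$
Moreover,
$$|\mathbb E\,\psi(W,\theta(d))|\lesssim(1+\Gamma)\{b^s+\delta(\varepsilon/\ell)^k\}.$$

For $\alpha<1$ and small $\eta_0$, we have $\Gamma=b^{\gamma(1-\alpha)-2\eta_0}\to0$. The correction is then negligible beside the first-order weight, whatever the order $k$.

**Algorithm 1.**

1. Split the sample into halves $\mathcal I_1$ and $\mathcal I_2$.
2. Let $\hat Q$ be the empirical law of $U$ on $\mathcal I_1$. Compute $\hat A_u$ from Steps 1–3 under $\hat Q$.
3. Solve the empirical version of (1) on $\mathcal I_2$.
4. Exchange the halves and average the two solutions to obtain $\hat\theta(d)$. Put $\hat\theta_w=\int w\hat\theta$.

If a required system is singular, return zero.

**Theorem 2.** Let $p$ have roughness $\alpha<s$, and fix $\eta>0$. Algorithm 1 can be tuned, using only $N$, $\varepsilon$ and the exponents in the statement, so that the following hold for large $N$ and small $\varepsilon$.

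**(a)** If $\alpha<1$, the risk of $\hat\theta(d)$ is $O(r_N+\varepsilon^{s-\eta})$. If $\alpha\ge1$ and $\varepsilon\ge N^{-1/(2s+1)}$, it is $O(\varepsilon^{s+1-\alpha-\eta})$.

**(b)** If $\alpha<1$ and $s>1+\alpha$, the risk of $\hat\theta_w$ is $O(N^{-1/2}+\varepsilon^{s-\eta})$, uniformly in $w$.

**(c)** In the setting of (b), fix $w$ and the distribution. If $\varepsilon\le N^{-a}$ for some $a>1/(2s)$, and $\delta\to0$ at any rate, then
$$\hat\theta_w-\theta_w=\frac1N\sum_{i=1}^N\Big\{\int w(d)g(d,Z_i)\,\mathrm dd-\theta_w+\frac{w(D_i)\,\xi_i}{p(\nu_i)}\Big\}+o_{\mathbb P}(N^{-1/2}).$$

The summand in (c) is the nonparametric efficient influence function. The estimator is therefore asymptotically normal and equivalent to DML with the true $g$, $m$ and $p$.

The risk bounds extend to $L^q$ first-stage errors. If $\|m-\hat m\|_{L^q}\le\varepsilon$, then $\mathbb P(|t(Z)|>\varepsilon N^{2/q})\le N^{-2}$. Redefining $m=\hat m$ on that event leaves the target unchanged and alters the sample with probability at most $1/N$. Thus (a) and (b) hold with $\varepsilon N^{2/q}$ in place of $\varepsilon$.

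We turn to optimality. For fixed $p$, let $\mathcal R$ and $\mathcal R_w$ be the minimax risks for $\theta(d)$ and $\theta_w$ over all distributions and fits satisfying (A1)–(A3). Estimators may use $p$, the fits, $\varepsilon$ and $\delta$.

**Theorem 3.** Let $r_N\le\delta\le1$, with $N$ large and $\varepsilon$ small.

**(a) Smooth noise.** Suppose $p$ is Lipschitz on $J$, and is $C^s$ and non-constant on some subinterval of $J_0$. Then
$$\mathcal R\asymp r_N+\delta\varepsilon .$$

**(b) Rough noise.** Suppose $p$ has roughness $\alpha<s$. If $\alpha\ge1$, assume also $\varepsilon\ge N^{-1/(2s+1)}$. Put
$$B=\varepsilon^{\bar\alpha}\min\{\delta,\varepsilon^{s-\alpha}\}.$$
For every $\eta>0$,
$$r_N+\varepsilon^{\eta}B\ \lesssim\ \mathcal R\ \lesssim\ r_N+\varepsilon^{-\eta}B .$$

**(c) Weighted effects.** If $p$ has roughness $\alpha<1$ and $s>1+\alpha$, then for every $\eta>0$,
$$N^{-1/2}+\varepsilon^{\eta}B\ \lesssim\ \sup_{w}\mathcal R_w\ \lesssim\ N^{-1/2}+\varepsilon^{-\eta}B .$$

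The upper bounds are attained by Algorithm 1, which does not use $p$. The lower bounds hold even when $p$ is known and $\xi$ is standard normal and independent of $(D,Z)$.

The formula for $B$ has a simple reading: roughness is worth an outcome model of accuracy $\varepsilon^{s-\alpha}$. Part (c) also shows that the threshold $1/(2s)$ cannot be lowered uniformly over bounded weights.

**Theorem 4.** Suppose $p$ is absolutely continuous with $\int_I(p')^2<\infty$ on an open interval $I\subset J_0$. Fix $w$. Suppose there is a constant $m_0$ such that $\mathcal D-m_0\subset J_0$ and $w(m_0+y)p'(y)$ is not almost everywhere zero on $I$. If $\varepsilon\to0$ and $\sqrt N\delta\varepsilon\to\infty$, then
$$\sqrt N\,\mathcal R_w\to\infty .$$

Every density of roughness $\alpha>1$ is continuously differentiable and nowhere constant. So Theorem 2(b) fails for all $\alpha>1$.

## 5. Examples

Rough densities arise almost surely under random perturbation.

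**Proposition 5.**

**(a)** If $\alpha<1$ and (R1) holds, it suffices to verify (R2) for $M=0$.

**(b)** Let $\alpha$ be a non-integer, and let $X$ be the $\lfloor\alpha\rfloor$-fold integral of fractional Brownian motion with index $\alpha-\lfloor\alpha\rfloor$. For every $G\in C^\alpha(J)$ and $\tau\ne0$, the function $G+\tau X$ almost surely satisfies (R1) and (R2). If $\alpha<1$, so does $e^{G+\tau X}$.

For example, let $X$ be two-sided Brownian motion. For any $\tau\ne0$, however small, the density
$$p(y)\propto\exp\{-y^2/2+\tau X(y)\}$$
almost surely has roughness $1/2$ on every compact interval.

The table compares this density with familiar noise laws when there is no outcome model, $\varepsilon=N^{-a}$ and $s>3/2$.

| Goal | Gaussian, Laplace, logistic or Student noise | Brownian perturbation |
|---|---|---|
| Oracle rate for $\theta(d)$ | requires $a\ge s/(2s+1)$ | attained if $a>1/(2s+1)$ |
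| Root-$N$ rate for $\theta_w$, $w\neq0$ | requires $a\ge1/2$ | attained if $a>1/(2s)$ |

In the last column, any polynomial first-stage rate suffices if the dose response is smooth enough.

## 6. Conclusion

With a continuous treatment and rough independent noise, the fully non-linear model admits scores of every order. The resulting estimators attain the minimax exponents of Theorem 3. For smooth, non-flat noise the product rate of DML cannot be improved.

The results are asymptotic. Their constants can be large, and we make no claim about performance at moderate sample sizes. We have not determined the factors $\varepsilon^{\pm\eta}$, the exact threshold for a single fixed weight, or the minimax risk when $1\le\alpha<s$ and $\varepsilon<N^{-1/(2s+1)}$.

# Appendix

## 7. Proofs for the Score

Write $T=t(Z)$, so that $U$ has density $f(y)=\mathbb E\,p(y-T)$. Fix a compact interval $J_1$ with $J_0\subset\operatorname{int}J_1$ and $J_1\subset\operatorname{int}J$. For small $\varepsilon$, the function $f$ inherits on $J_1$ the upper, lower and Hölder bounds of $p$. For small $b$, all weights are supported in $J_1$.

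### 7.1. Detecting roughness

**Lemma 6.** Let $p$ have roughness $\alpha$. Fix an integer $M$ and $\gamma_0,\eta>0$. Suppose $r$ is small, $|T|\le r^{1+\gamma_0}$ and $[v-2r,v+2r]\subset J$. Then there is $\zeta\in C_c^\infty(-1,1)$, orthogonal to polynomials of degree at most $M$, such that
$$\|\zeta\|_{C^M}\le1,\qquad \Big|\int\zeta(x)f(v+rx)\,dx\Big|\ge r^{\alpha+\eta}.$$

*Proof.* We may assume $M\ge\alpha$. Take a small $\kappa>0$ with $\alpha-\kappa$ not an integer, and put $\mu=\min(\alpha-\kappa,1)$. Let $P$ be the Taylor polynomial of $p$ at $v$ of degree $\lfloor\alpha-\kappa\rfloor$. By (R1), the function $G_0(x)=(p-P)(v+rx)$ has $C^\mu[-2,2]$ norm $O(r^{\alpha-\kappa})$.

On $[-1,1]$, the function $f(v+rx)$ is a polynomial of degree at most $M$ plus $G(x)=\mathbb E\,G_0(x-T/r)$. For small $\kappa$,
$$\|G-G_0\|_\infty\lesssim r^{\alpha-\kappa+\mu\gamma_0}=o(r^{\alpha+\kappa}).$$
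By (R2), $G$ is therefore at uniform distance $\gtrsim r^{\alpha+\kappa}$ from all polynomials of degree at most $M$.

Fix $e_0,\dots,e_M\in C_c^\infty(-1,1)$ with $\int e_ix^j=1_{\{i=j\}}$ for $j\le M$. Put $V=G-\sum_i(\int e_iG)x^i$. Then
$$\|V\|_\infty\gtrsim r^{\alpha+\kappa},\qquad\|V\|_{C^\mu}\lesssim r^{\alpha-\kappa}.$$
Hence $V$ has constant sign and size $\gtrsim r^{\alpha+\kappa}$ on a closed subinterval of $(-1,1)$ of length $\gtrsim r^{2\kappa/\mu}$.

Let $\chi$ be $\omega$ rescaled to a probability density on that subinterval, and set $\zeta=\chi-\sum_i(\int\chi x^i)e_i$. This function has the required vanishing moments, and
$$\int\zeta G=\int\chi V,\qquad \|\zeta\|_{C^M}\lesssim r^{-2\kappa(M+1)/\mu}.$$
Normalize $\zeta$ and take $\kappa$ small. ∎

### 7.2. A rough density satisfies no approximate differential equation

Let $H=H_0^{k+1}(-1,1)$, with norm $\|\varphi^{(k+1)}\|_2$. Its elements, extended by zero, have $k$ continuous derivatives, each bounded by a constant times the norm.

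**Lemma 7.** Let $p$ have roughness $\alpha$, and fix $k,\gamma,\eta$. Suppose $\ell$ is small, $|T|\le\ell^{1+\gamma/2}$ and $[v-2\ell,v+2\ell]\subset J$. Let $q_0,\dots,q_{k-1}\in\mathcal P$ satisfy $\max_j\|q_j\|=1$, where the norm is the supremum on $[-1,1]$. Then some $\varphi$ with $\|\varphi\|_H\le1$ satisfies
$$\Big|\int f(v+\ell x)\sum_{j<k}(q_j\varphi)^{(j)}(x)\,dx\Big|\ge\ell^{\alpha+\eta}.$$

*Proof.* We pass to a slightly smaller scale at which one derivative dominates, and invert the operator there by a finite Neumann series.

*Choice of scale.* Put $\tau=\ell^\kappa$ for a small $\kappa>0$. Consider the numbers $\|q_j\|\lambda^{-j}$ at the scales $\lambda=\tau^{3i}$, $1\le i\le k^2$. The ratio of any two nonzero ones is monotone in $i$ and changes by a factor of at least $\tau^{-3}$ at each step. It thus lies in $[\tau,1/\tau]$ for at most one $i$.

There are fewer than $k^2$ pairs. So at some scale $\lambda$, the largest number, with index $j_*$, exceeds all the others by a factor of at least $1/\tau$. This largest number is at least $1$.

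By equivalence of norms on $\mathcal P$, there is $x_0\in[-1/2,1/2]$ with $|q_{j_*}(x_0)|\gtrsim\|q_{j_*}\|$. Write $y=(x-x_0)/\lambda$ and $\varphi(x)=\tilde\varphi(y)$. Then
$$\sum_j(q_j\varphi)^{(j)}=c_*(\partial_y^{j_*}+\tau E)\tilde\varphi,\qquad c_*=q_{j_*}(x_0)\lambda^{-j_*},\qquad |c_*|\gtrsim1.$$
Here $E\tilde\varphi=\sum_{j<k}\partial_y^j(\tilde q_j\tilde\varphi)$, where the $\tilde q_j\in\mathcal P$ have bounded coefficients. For $j\ne j_*$ this follows from dominance. For $j=j_*$ it follows from $q_{j_*}(x_0+\lambda y)/q_{j_*}(x_0)=1+O(\lambda)$ and $\lambda\le\tau$.

*Inversion.* Fix integers $L\ge(\alpha+1)/\kappa$ and $M=(L+1)(k+S)+1$. For small $\kappa$ we have $|T|\le(\ell\lambda)^{1+\gamma/4}$. Lemma 6, with center $v+\ell x_0$ and radius $\ell\lambda$, supplies $\zeta$ whose pairing with the rescaled $f$ is at least $(\ell\lambda)^{\alpha+\kappa}$ in absolute value.

Let $\mathcal J$ denote $j_*$-fold integration from $-1$. It preserves compact support on functions with at least $k$ vanishing moments. Each application of $E\mathcal J$ uses at most $k+S$ vanishing moments and $k$ derivatives. Therefore
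$$\tilde\varphi=\mathcal J\sum_{i<L}(-\tau E\mathcal J)^i\zeta$$
lies in $C_c^\infty(-1,1)$ and has bounded $C^{k+1}$ norm. The series telescopes:
$$(\partial_y^{j_*}+\tau E)\tilde\varphi=\zeta-(-\tau E\mathcal J)^L\zeta=\zeta+O(\ell^{\alpha+1}).$$

For small $\kappa$, the remainder is negligible beside $(\ell\lambda)^{\alpha+\kappa}$. The integral in the lemma is then $\gtrsim\lambda(\ell\lambda)^{\alpha+\kappa}$, while $\|\varphi\|_H\lesssim\lambda^{-k-1}$. Since $\lambda\ge\ell^{3k^2\kappa}$, normalizing $\varphi$ and taking $\kappa$ small proves the claim. ∎

### 7.3. Expansion around the residual law

**Lemma 8.** Define $c_i(t)$ by $e^{tx}/\mathbb Ee^{Tx}=\sum_ic_i(t)x^i$. For $|t|\le\varepsilon$ we have $c_0=1$ and $|c_i(t)|\lesssim\varepsilon^i$. If $G$ has $k$ continuous derivatives and is supported in $J_1$, then
$$\mathbb E\,G(\nu+t)=\sum_{i<k}c_i(t)\,Q[G^{(i)}]+O(\varepsilon^k\|G^{(k)}\|_1).$$

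*Proof.* The coefficient $c_i$ is a fixed polynomial in $t$ and the moments of $T$, homogeneous of degree $i$ under scaling. This gives its bound. Comparing coefficients in the definition gives
$$P(t)=\sum_{i<k}c_i(t)\,\mathbb EP^{(i)}(T)\qquad(\deg P<k).$$

Let $\tilde G(y)=\mathbb EG(\nu+y)$. Independence gives $\mathbb E\tilde G^{(i)}(T)=Q[G^{(i)}]$. Also $|\tilde G^{(k)}|\lesssim\|G^{(k)}\|_1$ on $[-\varepsilon,\varepsilon]$. Apply the polynomial identity to the Taylor polynomial of $\tilde G$ at zero. The $i$th derivative of the remainder is $O(\varepsilon^{k-i}\|G^{(k)}\|_1)$, which proves the expansion. ∎

### 7.4. Proof of Theorem 1

*Step 1.* The Gram matrix has entries $\int\omega(x)x^{i+j}f(u+bx)\,dx$. Its eigenvalues are bounded above and away from zero. This gives the bound on $a_u$.

*Step 2.* If $j\ge1$ and $|P|\le1$ on $[u-b,u+b]$, then
$$|Q[(a_uP)^{(j)}]|=\Big|\int(a_uP)^{(j)}\{f-f(u)\}\Big|\lesssim b^{\bar\alpha-\eta_0-j}.$$
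By equivalence of norms on $\mathcal P$,
$$\sup_{|v-u|\le b}|K_{u,j}(v)|\lesssim b^{\bar\alpha-\eta_0-j-1}.\tag{4}$$

*Step 3.* Define $\Phi_v:H\to\mathbb R^{k(S+1)}$ by
$$(\Phi_v\varphi)_{j,i}=\ell^{-1}Q\Big[(x^i\varphi)^{(j)}\Big(\frac{\cdot-v}{\ell}\Big)\Big],\qquad 0\le j<k,\quad 0\le i\le S.$$
Since $\varepsilon\le b^{1+2\gamma}\le\ell^{1+\gamma/2}$, Lemma 7 bounds the adjoint $\Phi_v^*$ from below. Hence $\Phi_v$ is onto, and its minimum-norm right inverse $\Phi_v^+=\Phi_v^*(\Phi_v\Phi_v^*)^{-1}$ satisfies
$$\|\Phi_v^+\|\lesssim\Lambda:=\ell^{-\alpha}b^{-\eta_0}.$$
With $\mathbf e_{j,0}$ a coordinate vector, the solution of Step 3 is
$$\varphi_{v,j}(y)=\ell^{j-1}(\Phi_v^+\mathbf e_{j,0})\big((y-v)/\ell\big).$$
Consequently,
$$\|\varphi_{v,j}^{(i)}\|_\infty\lesssim\Lambda\,\ell^{j-1-i}\qquad(i\le k).\tag{5}$$

*The weight.* At a given argument, only an interval of $v$ of length $2\ell$ contributes to (2). By (4) and (5), the $i$th derivative of the $j$th correction is at most a constant times
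$$\ell\cdot b^{\bar\alpha-\eta_0-j-1}\cdot\Lambda\ell^{j-1-i}=\Gamma\, b^{-1}\ell^{-i}(\ell/b)^{j-1}.$$
This proves (3).

The corrections contribute nothing to $Q[A_uP]$. For $1\le i<k$, they contribute $-\int K_{u,i}P=-Q[(a_uP)^{(i)}]$ to $Q[(A_uP)^{(i)}]$. Both definitions follow. This algebra is valid under any law for which the systems are solvable.

*The bias.* Fix $z$ and put
$$u=d-\hat m(z),\qquad h_z(y)=(g-\hat g)(\hat m(z)+y,z),\qquad\delta_z=\|h_z\|_\infty.$$
The conditional bias is $\mathbb E(A_uh_z)(\nu+t(z))-h_z(u)$. Let $P_z\in\mathcal P$ be the Taylor polynomial of $h_z$ at $u$. Replacing $h_z$ by $P_z$ costs $O((1+\Gamma)b^s)$.

On the support of $A_u$ we have $|P_z|\lesssim\delta_z+b^s$. Markov's inequality for polynomials and (3) give
$$|(A_uP_z)^{(i)}(y)|\lesssim(1+\Gamma)(\delta_z+b^s)\,b^{-1}\ell^{-i}\,1_{\{|y-u|\le2b\}}.\tag{6}$$
Apply Lemma 8 to $A_uP_z$. The sum equals $P_z(u)=h_z(u)$, and (6) bounds the remainder. Averaging over $z$ completes the proof. ∎

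## 8. Proofs for the Estimator

It suffices to analyze the estimator before the halves are exchanged. Keep the setting of Theorem 1 and take $k\ge s/\gamma$, so that $(\varepsilon/\ell)^k\le b^s$. Put
$$\sigma=\ell^{-1}\sqrt{b\log N/N},\qquad\rho=\sigma\Lambda.$$
The bandwidths chosen below satisfy $Nb\ge\log N$ and $\rho\to0$.

### 8.1. The effect of estimating the weights

Apply Bernstein's inequality and a union bound over endpoints in a grid of mesh $1/N$. With probability at least $1-1/N$, every interval $I\subset J_1$ of length at most $4b$ satisfies $|\hat Q(I)-Q(I)|\lesssim\sigma\ell$. We work on this event. Integration by parts gives
$$|(\hat Q-Q)[G]|\lesssim\sigma\ell\,\|G'\|_1\tag{7}$$
for every continuously differentiable $G$ supported in such an interval.

By (7), the Gram matrices of Step 1 and the operators $\Phi_v$ change by $O(\sigma)$. The right side of Step 2 changes by $O(\sigma b^{-j})$, which is $O(\rho\, b^{\bar\alpha-\eta_0-j})$.

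Since $\rho\to0$, each $\hat\Phi_v$ is onto, with $\|\hat\Phi_v^+\|\lesssim\Lambda$. For surjective operators one has the identity (Wedin, 1973)
$$\hat\Phi^+-\Phi^+=-\hat\Phi^+(\hat\Phi-\Phi)\Phi^++(I-\hat\Phi^+\hat\Phi)(\hat\Phi-\Phi)^*(\Phi\Phi^*)^{-1}.$$
It gives $\|\hat\Phi_v^+-\Phi_v^+\|\lesssim\rho\Lambda$. Thus each ingredient of (2) changes by $O(\rho)$ times its bound in Section 7.4, and
$$\|(\hat A_u-A_u)^{(i)}\|_\infty\lesssim\rho(1+\Gamma)\,b^{-1}\ell^{-i}\qquad(i\le k).\tag{8}$$

Repeat the bias calculation of Section 7.4 with $\hat A_u$, which satisfies both definitions exactly under $\hat Q$. With $u=d-\hat m(Z)$, we obtain
$$\mathbb E[\hat\theta(d)\mid\mathcal I_1]-\theta(d)=\mathbb E_Z\sum_{i<k}c_i(t(Z))\,(Q-\hat Q)[(\hat A_uP_Z)^{(i)}]+O((1+\Gamma)b^s).$$
By (7) and (8), replacing $\hat A_u$ by $A_u$ changes the $i$th term by $O((1+\Gamma)\rho\sigma(\varepsilon/\ell)^i)$. Hence
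$$\mathbb E[\hat\theta(d)\mid\mathcal I_1]-\theta(d)=(Q-\hat Q)[\Psi_d]+O\big((1+\Gamma)(b^s+\rho\sigma)\big),\tag{9}$$
where
$$\Psi_d=\mathbb E_Z\sum_{i<k}c_i(t(Z))\,(A_uP_Z)^{(i)}$$
does not depend on the sample. From (6),
$$Q[\Psi_d^2]\lesssim\frac{(1+\Gamma)^2}{b},\qquad\Big\|\int w(d)\Psi_d\,\mathrm dd\Big\|_\infty\lesssim(1+\Gamma)(\delta+b^s).\tag{10}$$
For the second bound, note that at fixed $y$ and $z$ only doses in an interval of length $4b$ contribute.

### 8.2. Proof of Theorem 2

Choose $\gamma$ small and then $\eta_0$ much smaller. In particular $\Gamma\to0$ as $b\to0$ when $\alpha<1$. Both $\rho$ and $\rho\sigma$ decrease as $b$ increases.

**(a)** By (3) and (8), the conditional variance of $\hat\theta(d)$ is $O((1+\Gamma)^2/(Nb))$. Together with (9) and (10), this bounds the risk by a constant times
$$(1+\Gamma)\{b^s+(Nb)^{-1/2}+\rho\sigma\}+1/N .$$
Take $b=\max\{b_0,\varepsilon^{1/(1+2\gamma)}\}$ with $b_0=N^{-1/(2s+1)}$. Since $s>\alpha$,
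$$\rho\le b_0^{\,s-\alpha-O(\gamma)}\sqrt{\log N}\to0,\qquad\rho\sigma\le b_0^{\,2s-\alpha-O(\gamma)}\log N=o(r_N).$$
The risk is therefore $O((1+\Gamma)b^s)$.

For $\alpha<1$ this is $O(r_N+\varepsilon^{s/(1+2\gamma)})$. For $\alpha\ge1$ and $\varepsilon\ge b_0$, it is $O(\varepsilon^{s+1-\alpha-O(\gamma)})$.

**(b)** Use the same rule with $b_0=N^{-(1+\gamma)/(2s)}$. Since $s>1+\alpha$,
$$\rho^2\lesssim N^{-1+(1+2\alpha)/(2s)+O(\gamma)}\to0,\qquad \rho\sigma\lesssim N^{-1+(1+\alpha)/(2s)+O(\gamma)}=o(N^{-1/2}).$$
The estimator $\hat\theta_w$ averages
$$\int w(d)\hat g(d,Z)\,\mathrm dd+\hat A^w(D,Z)\{Y-\hat g(D,Z)\},\tag{11}$$
where
$$\hat A^w(x,z)=\int w(d)\,\hat A_{d-\hat m(z)}(x-\hat m(z))\,\mathrm dd .$$
This weight is bounded, by (3) and (8). The conditional variance is thus $O(1/N)$. Integrating (9) and using (10) gives risk $O(N^{-1/2}+b^s)$.

**(c)** Choose $\gamma$ so that also $(1+\gamma)(1+2\gamma)\le2sa$. Then $b=b_0$ and $b^s=o(N^{-1/2})$. Since $\delta\to0$, (9) and (10) make the conditional bias $o_{\mathbb P}(N^{-1/2})$.

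We have $f(u+bx)\to p(u)$ uniformly for $u\in J_0$ and $|x|\le1$, and $\Gamma,\rho\to0$. Hence
$$b\,\hat A_u(u+bx)\to K(x)/p(u)$$
uniformly. Here $K$ is the kernel that Step 1 produces for the constant density $1$, and $\int K=1$.

Convolutions of $w$ with $b^{-1}K(\cdot/b)$ converge to $w$ in $L^2(\mathbb R)$. The conditional density of $D$ is bounded near $\mathcal D$, and $1/p$ is uniformly continuous on $J$. Therefore $\hat A^w(D,Z)\to w(D)/p(\nu)$ in $L^2(\mathbb P)$.

It follows that (11) converges in $L^2(\mathbb P)$ to $\int w(d)g(d,Z)\,\mathrm dd+w(D)\xi/p(\nu)$. Chebyshev's inequality, conditionally on $\mathcal I_1$, gives the expansion on one half. Averaging the two halves proves (c). ∎

### 8.3. Upper bounds in Theorem 3

Run Algorithm 1 with $k=1$ and $\ell=b=b_0$, so that $A_u=a_u$. The preceding argument applies with $\Gamma=0$ and $\rho=\sigma$, and with no relation between $\varepsilon$ and $b$. Lemma 8 is replaced by
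$$|\mathbb EG(\nu+t)-Q[G]|\le\|G\|_1\sup_{J_1}|p(\cdot-t)-f|\lesssim\varepsilon^{\bar\alpha-\eta}\|G\|_1 .$$
If $p$ is Lipschitz, the last factor is $\varepsilon$. For $G=\hat a_uP_z$ we have $\|G\|_1\lesssim\delta_z+b^s$.

The risk at a dose is thus $O(r_N+\delta\varepsilon^{\bar\alpha-\eta})$, or $O(r_N+\delta\varepsilon)$ for Lipschitz $p$. For $\theta_w$, the term $r_N$ becomes $N^{-1/2}$. Choosing the better of this estimator and that of Theorem 2 gives all three upper bounds. ∎

## 9. Proofs of the Lower Bounds and Examples

### 9.1. Reduction to two mixtures

Take $\hat g=0$ and $\hat m\equiv m_0$. Let $Z$ be uniform on $[0,1]$, and let $\xi$ be standard normal and independent of $(D,Z)$.

A *mixing law* $\Pi$ is a law of a pair $(T,h)$, independent of $(\nu,\xi)$, with
$$|T|\le\varepsilon,\qquad\|h\|_{C^s}\le1,\qquad\|h\|_\infty\le\delta.$$
Let $P_\Pi$ be the law of $(U,h(U)+\xi)$, where $U=\nu+T$.

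**Lemma 9.** Suppose the total variation distance between $P_{\Pi_0}^{\otimes N}$ and $P_{\Pi_1}^{\otimes N}$ is at most $1/2$. Put $\Delta(y)=\mathbb E_{\Pi_1}h(y)-\mathbb E_{\Pi_0}h(y)$. Whenever $m_0$ satisfies (A2) for the target concerned,
$$\mathcal R\gtrsim|\Delta(d-m_0)|,\qquad\mathcal R_w\gtrsim\Big|\int w(m_0+y)\Delta(y)\,dy\Big|.$$

*Proof.* Divide $[0,1]$ into $M$ equal cells. Draw $(T,h)$ independently on each cell, and there set $m=m_0+T$ and $g(x,z)=h(x-m_0)$. Every realization belongs to the model.

With probability at least $1-N^2/M$, the covariates occupy distinct cells. Given such covariates, the pairs $(U_i,Y_i)$ are independent with law $P_\Pi$. The target is an average of $M$ bounded independent variables, so it converges to its mean as $M\to\infty$.

Suppose an estimator were within a quarter of the gap between the two means with probability at least $4/5$, uniformly over the model. It would give a test whose errors sum to at most $2/5+o(1)$. The total variation bound requires that sum to be at least $1/2-o(1)$, a contradiction. ∎

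### 9.2. Two mixtures with the same observed law

Write $\zeta_\varepsilon=\varepsilon^{-1}\zeta(\cdot/\varepsilon)$, and likewise $\omega_\varepsilon$. Fix an integer $M>s$. Let $\zeta$ be smooth, with $\int\zeta=0$, $|\zeta|\le\omega$ and $\|\zeta\|_{C^M}\lesssim1$. Define
$$F=\frac{\zeta_\varepsilon*p}{\omega_\varepsilon*p},\qquad\text{so that }|F|\le1.$$
Give $(T,V)$ the density $\omega_\varepsilon(t)+\zeta_\varepsilon(t)(v-\tfrac12)$ on $\mathbb R\times[0,1]$. Then $T$ has density $\omega_\varepsilon$ and $V$ is uniform. Given $U=y$, the distribution function of $V$ is $v+\tfrac12F(y)(v^2-v)$.

Fix a smooth function $\chi$ supported in $J_1$, an amplitude $\lambda>0$, and an independent uniform variable $V'$. Define the mixing laws by
$$\Pi_0:\ h(y)=\lambda\chi(y)V',\qquad\quad\Pi_1:\ h(y)=\lambda\chi(y)\{V+\tfrac12F(y)(V^2-V)\}.\tag{12}$$
Given $U=y$, the expression in braces is uniform, by the probability integral transform. Hence $P_{\Pi_0}=P_{\Pi_1}$. On the other hand, $\mathbb E(V^2-V)=-1/6$, so
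$$\Delta=-\lambda\chi F/12.\tag{13}$$

It remains to choose $\lambda$. Suppose $p\in C^x$ near the support of $\chi$, where $x\le s$. On that support both convolutions have bounded $C^x$ norms. Their $C^M$ norms are $O(\varepsilon^{x-M})$, as one sees by subtracting a Taylor polynomial of $p$ before differentiating.

We use two standard inequalities (Hörmander, 1976, Appendix A):
$$\|G\|_{C^s}\lesssim\|G\|_{C^x}^{\frac{M-s}{M-x}}\,\|G\|_{C^M}^{\frac{s-x}{M-x}},\qquad\|G_1/G_2\|_{C^s}\lesssim\|G_1\|_{C^s}+\|G_2\|_{C^s}.$$
The second holds when $G_1,G_2$ are bounded and $G_2$ is bounded away from zero. Together they give $\|\chi F\|_{C^s}\lesssim\varepsilon^{x-s}$. So (12) is admissible with
$$\lambda=c\min\{\delta,\varepsilon^{s-x}\}.\tag{14}$$

### 9.3. Lower bounds in Theorem 3

*Sampling terms.* Take $T=0$ and write $u_0=d-m_0$. Compare $h=0$ with $h(y)=c\,r_N\,\omega(N^{1/(2s+1)}(y-u_0))$. The Kullback–Leibler divergence of the samples is $O(c^2)$. Pinsker's inequality and Lemma 9 give $\mathcal R\gtrsim r_N$. Comparing $h=0$ with $h=cN^{-1/2}$, for $w=1_{\mathcal D}$, gives $\sup_w\mathcal R_w\gtrsim N^{-1/2}$.

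**(a)** Choose $m_0$ so that $u_0$ is inside the smooth subinterval and $p'(u_0)\ne0$. Support $\chi$ inside that subinterval, with $\chi(u_0)=1$. For $\zeta(y)=y\omega(y)$ we have $|F(u_0)|\gtrsim\varepsilon$. Equations (13) and (14), with $x=s$, give $\mathcal R\gtrsim\delta\varepsilon$.

**(b)** Take $\chi=1$ on $J_0$ and $x=\alpha-\eta/2$, assuming as we may that $\eta$ is small.

If $\alpha>1$, then $p$ is continuously differentiable and non-constant. The choices of $u_0$ and $\zeta$ in (a) again give $|F(u_0)|\gtrsim\varepsilon$.

If $\alpha\le1$, apply Lemma 6 to $p$ itself, with center $u_0$ and radius $\varepsilon/2$, obtaining a function $\zeta_0$. For small $c$, the function $\zeta(y)=c\zeta_0(-2y)$ is admissible and gives $|F(u_0)|\gtrsim\varepsilon^{\alpha+\eta/2}$.

In both cases, (13) and (14) yield $\mathcal R\gtrsim\varepsilon^\eta B$.

**(c)** Choose $m_0$ with $I_0=\mathcal D-m_0\subset J_0$, and fix a small $\kappa>0$. By (R2), each subinterval of length $\varepsilon/2$ contains two points where $p$ differs by $\gtrsim\varepsilon^{\alpha+\kappa}$. By (R1), this persists on neighborhoods of length $\varepsilon^{1+O(\kappa)}$.

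Integrate over such pairs, sum over disjoint subintervals, and average over the difference of the two points. This gives a shift $|y_0|\le\varepsilon/2$ with
$$\int_{I_0}|p(y-y_0)-p(y)|\,dy\gtrsim\varepsilon^{\alpha+C\kappa}.$$

Let $\varepsilon'=\varepsilon^{1+C'\kappa}$, with $C'$ large enough that $\omega_{\varepsilon'}*p-p=o(\varepsilon^{\alpha+C\kappa})$ uniformly on $J_1$. Take
$$\zeta_\varepsilon=c\,(\varepsilon'/\varepsilon)^{M+1}\{\omega_{\varepsilon'}(\cdot-y_0)-\omega_{\varepsilon'}\}.$$
It is admissible for small $c$, and $\int_{I_0}|F|\gtrsim\varepsilon^{\alpha+O(\kappa)}$. Choose $w(m_0+y)=\operatorname{sign}F(y)$ on $I_0$, with $\chi$ and $x$ as in (b). For small $\kappa$, Lemma 9 gives $\mathcal R_w\gtrsim\varepsilon^\eta B$. ∎

### 9.4. Proof of Theorem 4

Take $\zeta(y)=y\omega(y)$. As $\varepsilon\to0$,
$$F/\varepsilon\to q_*:=-\Big(\int y^2\omega\Big)\frac{p'}{p}\qquad\text{in }L^2_{\mathrm{loc}}(I).$$
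Choose $\chi\in C_c^\infty(I)$ with $\int w(m_0+y)\chi(y)q_*(y)\,dy\ne0$. For a small $\tau>0$, choose a smooth $q$ within $\tau$ of $q_*$ in $L^2(\operatorname{supp}\chi)$.

In the definition of $h$ under $\Pi_1$, replace $F$ by $\varepsilon q$. Take
$$\lambda=\frac{c}{\tau\varepsilon\sqrt N}=o(\delta).$$
Since $q$ is fixed, both mixing laws are admissible for large $N$.

Conditionally on $(T,V,\nu)$, the replacement shifts the Gaussian mean by at most $\lambda|\chi(F-\varepsilon q)|(U)$. By data processing, the divergence between the modified and the original samples is $O(N\lambda^2\varepsilon^2\tau^2)=O(c^2)$. The original law equals $P_{\Pi_0}$. Thus Lemma 9 applies for a small $c$ that does not depend on $\tau$, and
$$\mathcal R_w\gtrsim\lambda\varepsilon\,\Big|\int w(m_0+y)\chi(y)q(y)\,dy\Big|\gtrsim\frac1{\tau\sqrt N}.$$
Since $\tau$ is arbitrarily small, the theorem follows. ∎

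### 9.5. Proof of Proposition 5

The approximation error in (R2) increases with the interval, so it suffices to treat short intervals.

**(a)** Suppose $|p-P|\le r^\beta$ on an interval of length $r$, where $\deg P\le M$ and $\beta>\alpha$. Then $P$ oscillates by $O(r^{\alpha'})$ there, for every $\alpha'<\alpha$. By Markov's inequality for polynomials, $p$ oscillates by $O(r^{\alpha'+\kappa}+r^\beta)$ on a subinterval of length $r^{1+\kappa}$.

Choose $\kappa>0$ with $(1+\kappa)\alpha<\beta$. Since $\alpha<1$, also $(1+\kappa)\alpha<\alpha+\kappa$. For $\alpha'<\alpha<\beta'$ both close to $\alpha$, the oscillation is therefore $o(r^{(1+\kappa)\beta'})$. For small $r$ this contradicts (R2) with $M=0$.

**(b)** Condition (R1) follows from Kolmogorov's continuity theorem. Fix $M\ge\alpha$, $\beta>\alpha$ and an integer $n$ with $n(\beta-\alpha)>2$.

Divide an interval $I$ into $n$ equal blocks, and take an equally spaced difference of order $M+1$ in each. Applied to $X$, these differences form a Gaussian vector. By self-similarity and stationarity of these differences, it is distributed as $|I|^\alpha$ times a fixed vector. That vector is nondegenerate, because the differences are linearly independent and the spectral density, proportional to $|x|^{-2\alpha-1}$, is positive.

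If $G+\tau X$ is within $|I|^\beta$ of a polynomial of degree $M$ on $I$, the vector lies in a deterministic cube of side $O(|I|^\beta)$. This has probability $O(|I|^{n(\beta-\alpha)})$. These probabilities are summable over dyadic intervals. Every interval contains a dyadic interval of comparable length, so the Borel–Cantelli lemma gives (R2) for all $M$ and all rational $\beta>\alpha$.

Finally, the exponential function is bi-Lipschitz on bounded sets. It preserves oscillations up to constants, so part (a) gives the last claim. ∎
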